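\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{innerexample}{Example}
\newenvironment{example}[1]{\renewcommand\theinnerexample{#1}\innerexample}{\endinnerexample}

\newcommand{\lp}{\underline{P}}
\newcommand{\up}{\overline{P}}
\newcommand{\lps}{\underline{P}_{\bullet}}
\newcommand{\ups}{\overline{P}_{\bullet}}
\newcommand{\lpb}{\underline{P}_{\mathfrak B}}
\newcommand{\lpd}{\underline{P}_{\mathfrak D}}
\newcommand{\lpg}{\underline{P}_{\mathfrak G}}
\newcommand{\lph}{\underline{P}_{\mathfrak H}}
\newcommand{\cC}{\mathcal C}
\newcommand{\Call}{\mathcal C_{\rm all}}
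\newcommand{\cS}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Every Escape from Dilation Hides a Mechanism:\\ Updating Rules, Protocols, and Sure Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gong and Meng showed that the generalized Bayes rule, Dempster's rule and the Geometric rule all produce unsettling updates, and argued that each conceals something like a missing-data mechanism. We consider all updating rules that are invariant under coarsening of the state space, and determine which of them never dilate. On belief functions, they are exactly the rules that add a precise reporting mechanism to the model and then apply the ordinary Bayes rule. On Choquet capacities of order 2, among continuous rules that preserve the class, they are exactly the rules that combine Dempster's rule and the Geometric rule along a random ordering of the possible observations. On arbitrary sets of probabilities there are none. A rule that never dilates a belief function never incurs sure loss on one, but it must sometimes contract, and it must depend on what else could have been observed. For rules that see only the observed event and obey the conditionality principle, we find the exact boundary of sure loss. It is the generalized Bayes rule for arbitrary sets of probabilities, and the harmonic mean of the generalized Bayes and Geometric rules for capacities of every order from 3 to infinity. On these classes no such rule can both avoid sure loss and learn from a vacuous prior.
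\end{abstract}

\section{In search of a fourth rule\ldots}\label{sec:intro}

A precise prior probability is an average of the posterior probabilities that an experiment can lead to. This keeps the Bayes rule from moving our opinion in a direction known in advance. Once probabilities become intervals, the protection is lost. Whatever is observed, the interval may grow (\emph{dilation}), shrink (\emph{contraction}), or move entirely to one side of where it was (\emph{sure loss}).

\citet{GM} examined these phenomena under the three standard updating rules and found fault with each. They also observed that none of the three both avoids sure loss and learns from complete ignorance. But there are infinitely many ways to update an imprecise model, and the failure of three does not tell us whether to look for a fourth.

\subsection{Three unlucky rules or one obstruction?}

The first two examples below are classical, and both are discussed by Gong and Meng. The third is a basic problem of inference.

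\begin{example}{1}[\textit{Two fair coins}; Section~\ref{sub:all}]
Events $A$ and $B$ each have probability $1/2$, and their dependence is unknown. The generalized Bayes rule gives $A$ the interval $[0,1]$, whether $B$ or $B^c$ is observed. Could a better designed rule retain some of what we knew?
\end{example}

\begin{example}{2}[\textit{Three prisoners}; Section~\ref{sub:belief}]
One of three prisoners is pardoned at random. The first asks the guard to name one of the other two who is not pardoned. Whichever name he hears, his chance of $1/3$ becomes $[0,1/2]$ under the generalized Bayes rule, $1/2$ under Dempster's rule, and $0$ under the Geometric rule. A Bayesian avoids all this by assuming a probability for the guard's choice when he has one. Can anyone avoid it without such an assumption?
\end{example}

\begin{example}{3}[\textit{Learning without a prior}; Section~\ref{sub:learn}]
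We observe $N$ independent draws from one of finitely many distributions, and have no prior information about which. Can a rule that never incurs sure loss discover the truth as $N$ grows?
\end{example}

Gong and Meng's diagnosis was that a rule has to build in something resembling a missing-data mechanism, and that trouble arises when the mechanisms it uses for different observations cannot hold together. We shall see that, for dilation, this is an exact description of all rules at once.

\subsection{What is proved in this paper?}

We require of a rule that its posterior be coherent, be carried by the observed event, and be unaffected by irrelevant detail in the description of the states. The rule may use the \emph{protocol}, that is, the partition formed by the possible observations \citep{Sh85}. Our main results are the following.
\begin{itemize}
\item A rule never dilates a belief function if and only if it is the Bayes rule under a single precise reporting mechanism (Theorem~\ref{thm:belief}). No linearity, continuity or agreement with the Bayes rule on precise models is assumed.
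\item A continuous rule that preserves capacities of order 2 never dilates if and only if it is a random-order rule (Theorem~\ref{thm:two}). On arbitrary sets of probabilities every rule dilates (Theorem~\ref{thm:all}).
\item Every rule that ignores the protocol dilates (Corollary~\ref{cor:escape}). Among such rules that obey the conditionality principle, there is a sharpest one avoiding sure loss, both on capacities of each order $k\ge3$ and on arbitrary sets of probabilities (Theorem~\ref{thm:loss}). It cannot learn from a vacuous prior.
\end{itemize}

Earlier work on these phenomena mostly fixes a rule and asks which models misbehave, as \citet{SW} do for dilation and \citet{CS} for contraction. Our invariance requirement is van Fraassen's symmetry principle, in the form used for sets of probabilities by \citet{GH}, but imposed only on lower probabilities. They showed that it leaves many rules standing, and recovered conditioning from further postulates, one being that a set is updated member by member. \citet{W} derives the generalized Bayes rule from joint coherence of prior and posterior on all gambles, a much stronger demand than avoiding sure loss on events. \citet{Ma} obtains avoidance of sure loss from a frequentist validity condition.

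The closest earlier work is the proxy rule of \citet{GP}. It divides the mass of each focal set of a belief function among the cells of the partition, so that not all news can be bad news. The idea that dividing mass prevents dilation is therefore theirs. Their rule counts states and so is not invariant. What we add is the converse, that an invariant rule has no other way to prevent dilation, together with the results for wider classes of models and for sure loss.

Section~\ref{sec:rules} gives the definitions, Section~\ref{sec:dilation} treats dilation, and Section~\ref{sec:loss} treats sure loss. Section~\ref{sec:end} discusses the choices that remain.

\section{Imprecise models and their updating rules}\label{sec:rules}

\subsection{Models, protocols and margins}

All state spaces are finite, and $[n]=\{1,\dots,n\}$. A \emph{model} is a nonempty closed convex set $\Pi$ of probabilities on $\Omega$. Its lower and upper probabilities are $\lp(A)=\min_{P\in\Pi}P(A)$ and $\up(A)=1-\lp(A^c)$. Any set function $\lp$ arising in this way is called \emph{coherent}. It is monotone and superadditive, and each of its values is attained in its \emph{core} $\{P:P\ge\lp\}$. It is a \emph{capacity of order $k$} if
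\[
\lp(E_1\cup\dots\cup E_k)\ge\sum_{\emptyset\ne I\subseteq[k]}(-1)^{|I|+1}\lp\Big(\bigcap_{i\in I}E_i\Big)
\]
for all events $E_1,\dots,E_k$. Order 2 is supermodularity. Order $\infty$ gives the \emph{belief functions}, which have the form $\lp(A)=\Pr(R\subseteq A)$ for a nonempty random set $R$.

Let $\Call$ be the class of all models, and $\cC_k$, for $2\le k\le\infty$, the class of cores of capacities of order $k$. We identify such a capacity with its core. By the description of cores in \citet{Shap}, every nonnegative supermodular function with values $0$ at $\emptyset$ and $1$ at $\Omega$ is coherent, and the image of its core under a map $f$ is the core of $E\mapsto\lp(f^{-1}E)$. Each class is thus closed under taking images.

\begin{definition}[\textit{Protocol and margin}]
A \emph{protocol} for a model is an ordered partition $(B_1,\dots,B_n)$ of $\Omega$ with $n\ge2$ and all $\lp(B_i)>0$. For $C\subseteq[n]$ put $B_C=\bigcup_{j\in C}B_j$. The \emph{margin} is the set function $v(C)=\lp(B_C)$.
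\end{definition}

\subsection{What counts as an updating rule}

\begin{definition}[\textit{Updating rule}]\label{def:rule}
A \emph{rule} on a class $\cC$ assigns to each model in $\cC$, each protocol and each $i$ a coherent lower probability $\lps(\cdot\mid B_i)$ with $\lps(B_i\mid B_i)=1$, subject to the following \emph{invariance}. If $f:\Omega\to\Omega'$ is onto and $B_j=f^{-1}(B_j')$ for all $j$, then
\[
\lps(f^{-1}E\mid B_i)=\lps'(E\mid B_i')\qquad\text{for all }E\subseteq\Omega',
\]
where the right side is computed from the image model. The rule is \emph{protocol-free} if the posterior depends on the protocol and on $i$ only through the set $B_i$.
\end{definition}

Invariance says that a nuisance variable can be marginalized before or after updating, with the same result. Without it one could avoid dilation by picking an arbitrary member of each $\Pi$ and discarding the rest.

On $\cC_2$, the generalized Bayes rule $\lpb(A\mid B)=\min_{P\in\Pi}P(A\mid B)$, Dempster's rule and the Geometric rule are given by
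\begin{gather*}
\lpb(A\mid B)=\frac{\lp(A\cap B)}{\lp(A\cap B)+\up(A^c\cap B)},\\
\lpd(A\mid B)=1-\frac{\up(A^c\cap B)}{\up(B)},\qquad
\lpg(A\mid B)=\frac{\lp(A\cap B)}{\lp(B)};
\end{gather*}
see \citet{W} and \citet{GM}. All three are protocol-free rules, and the first is one on $\Call$ as well.

\begin{definition}[\textit{Unsettling updates}]
For a given model, protocol and event $A$, a rule
\begin{itemize}
\item \emph{dilates} if $\max_i\lps(E\mid B_i)<\lp(E)$ for both $E=A$ and $E=A^c$;
\item \emph{contracts} if $\min_i\lps(E\mid B_i)>\lp(E)$ for both $E=A$ and $E=A^c$;
\item \emph{incurs sure loss} if $\min_i\lps(E\mid B_i)>\up(E)$ for $E=A$ or for $E=A^c$.
\end{itemize}
It \emph{never dilates at $v$} if it dilates no event for any model in its class and any protocol with margin $v$.
\end{definition}

The first two notions are Gong and Meng's strict dilation and strict contraction. Our hypothesis therefore forbids only the most blatant form of dilation.

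\subsection{Two families with a law of total probability}

For a belief function, let $T=\{j:R\cap B_j\ne\emptyset\}$ list the observations that $R$ leaves possible, and put $w_S=\Pr(T=S)$. The vector $w$ is the mass function of $v$, and we call it the margin too. Let $\cS=\{S:w_S>0\}$ and $\cS_i=\{S\in\cS:i\in S\}$. Note that $w_{\{i\}}=\lp(B_i)>0$. The \emph{profile} of $A$ in cell $i$ is the vector
\[
x^i_S(A)=\Pr(R\cap B_i\subseteq A\mid T=S),\qquad S\in\cS_i.
\]

\begin{definition}[\textit{Mechanism rule}]
A \emph{reporting mechanism} $\lambda$ specifies, for each $S\in\cS$, a probability vector $(\lambda_i(S))_{i\in S}$. Given $R$, draw the report $J$ from $\lambda(T)$. With $\mu_i=\Pr(J=i)$, the \emph{mechanism rule} is
\begin{equation}\label{eq:mech}
\lp_\lambda(A\mid B_i)=\Pr(R\cap B_J\subseteq A\mid J=i)=\frac1{\mu_i}\sum_{S\in\cS_i}w_S\lambda_i(S)\,x^i_S(A).
\end{equation}
\end{definition}

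A capacity of order 2 need not come from a random set, so we work with increments. For $C\subseteq[n]\setminus\{i\}$ and a set function $h$ on $[n]$, put
\[
d^i_A(C)=\lp\big(B_C\cup(A\cap B_i)\big)-v(C),\qquad \partial_ih(C)=h(C\cup\{i\})-h(C).
\]

\begin{definition}[\textit{Random-order rule}]
Let $\rho$ be a distribution on the orderings of $[n]$, and $C_i$ the random set of predecessors of $i$. The \emph{random-order rule} on $\cC_2$ is
\begin{equation}\label{eq:order}
\lp_\rho(A\mid B_i)=\frac{\E\,d^i_A(C_i)}{\mu_i},\qquad \mu_i=\E\,\partial_iv(C_i).
\end{equation}
For uniform $\rho$ we call it the \emph{Shapley rule}.
\end{definition}

The numerator of the Shapley rule is the within-union game of \citet{Ow}. For a fixed ordering, \eqref{eq:order} discards the cells after $B_i$ by the Geometric rule, and then the cells before $B_i$ by Dempster's rule. On a belief function it is the mechanism rule that reports the last member of $T$.

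Both $\lambda$ and $\rho$ may be chosen separately for each margin. Both formulas are visibly invariant, and in both $\mu_i\ge\lp(B_i)>0$ and $\sum_i\mu_i=1$. The first yields a belief function. The second yields a capacity of order 2, because $A\mapsto B_C\cup(A\cap B_i)$ preserves unions and intersections.

\begin{lemma}\label{lem:total}
Mechanism rules and random-order rules satisfy
\begin{equation}\label{eq:total}
\lp(A)\le\sum_i\mu_i\lps(A\mid B_i)\le\sum_i\mu_i\ups(A\mid B_i)\le\up(A).
\end{equation}
In particular they never dilate and never incur sure loss.
\end{lemma}

\begin{proof}
It suffices to prove the first inequality, since the last is the first for $A^c$. For a mechanism rule it follows from $R\cap B_J\subseteq R$. For a fixed ordering, supermodularity applied to $B_{C_i}$ and $A\cap B_{C_i\cup\{i\}}$ gives
\[
d^i_A(C_i)\ge\lp(A\cap B_{C_i\cup\{i\}})-\lp(A\cap B_{C_i}).
\]
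The right sides sum over $i$ to $\lp(A)$. Now average over orderings.
\end{proof}

For two cells and one ordering, \eqref{eq:total} gives $\up(B)\lpd(A\mid B)+\lp(B^c)\lpg(A\mid B^c)\ge\lp(A)$. This explains Gong and Meng's finding that on a binary partition, when one of these two rules dilates, the other contracts. They are the two halves of a single well-behaved rule.

\section{The rules that never dilate}\label{sec:dilation}

\subsection{What can a rule see?}

Say that $A$ \emph{splits} $B_i$ if both $A$ and $A^c$ meet $B_i$. Other events have posterior probability $0$ or $1$ under every rule. If $A$ splits $B_i$, collapse $A\cap B_i$ to a point $a$, collapse $A^c\cap B_i$ to a point $b$, and collapse each other cell to a point. By invariance, $\lps(A\mid B_i)=\lps(A\cap B_i\mid B_i)$ depends only on the resulting \emph{reduced model} on $n+1$ points.

In the next two lemmas we fix a rule on belief functions, a margin $w$ and a cell $i$. In the models constructed, all other cells are single points.

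\begin{lemma}\label{lem:profile}
There is a nondecreasing function $G_i:[0,1]^{\cS_i}\to[0,1]$ such that $\lps(A\mid B_i)=G_i(x^i(A))$ for every belief function with margin $w$ and every $A$ splitting $B_i$.
\end{lemma}

\begin{proof}
Let $z_S$ be the probability, given $T=S$, that $R\cap B_i$ meets both $A$ and $A^c$. The reduced model is determined by $x=x^i(A)$ and $z$, so the posterior lower probability is a function $F(x,z)$.

Take $M\ge2$ and $B_i=\{a,b,c_1,\dots,c_M\}$. Given $T=S\in\cS_i$, let $R\cap B_i$ equal $\{a\}$, $\{c_1,\dots,c_M\}$ or $\{b\}$ with probabilities $x_S$, $z_S$ and $1-x_S-z_S$. Then $\{a\}$ has posterior lower probability $F(x,0)$, and each $\{a,c_m\}$ has $F(x,z)$. Choose $Q$ in the posterior core with $Q(a)=F(x,0)$. Some $m$ has $Q(c_m)\le1/M$, so
\[
F(x,0)\le F(x,z)\le F(x,0)+1/M.
\]
As $M$ is arbitrary, we may take $G_i(x)=F(x,0)$.

If $x\le x'$, let $R\cap B_i$ equal $\{a\}$, $\{c\}$ or $\{b\}$ with probabilities $x_S$, $x'_S-x_S$ and $1-x'_S$. Comparing $\{a\}$ with $\{a,c\}$ gives $G_i(x)\le G_i(x')$.
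\end{proof}

We next refine a cell into many equally likely states, a device also used by \citet{GH}. In the \emph{grid model} of size $M$, the cell $B_i$ is $\cS_i\times[M]$. Given $T=S\in\cS_i$, the set $R\cap B_i$ is a uniformly chosen single point of the row $\{S\}\times[M]$. An event with $Mx_S$ points in row $S$, for each $S$, has profile $x$.

\begin{lemma}\label{lem:major}
There is a probability vector $q^i$ on $\cS_i$ with $G_i(x)\le q^i\cdot x$ for all $x\in[0,1)^{\cS_i}$. In particular $G_i(0)=0$.
\end{lemma}

\begin{proof}
Choose any $Q$ in the posterior core of the grid model of size $M=m!$, and let $q^{(m)}$ be its vector of row sums. Let $x\in(0,1)^{\cS_i}$ be rational. For large $m$, form the event consisting of the $Mx_S$ points of least $Q$-mass in each row $S$. Its $Q$-mass is at least $G_i(x)$ and at most $q^{(m)}\cdot x$. Any limit point $q^i$ of the $q^{(m)}$ therefore works for all such $x$. For other $x$, approximate from above and use monotonicity.
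\end{proof}

\subsection{On belief functions, only mechanism rules avoid dilation}\label{sub:belief}

\begin{theorem}[\textit{No dilation means a mechanism}]\label{thm:belief}
A rule on belief functions never dilates at the margin $w$ if and only if there is a reporting mechanism $\lambda$ such that $\lps=\lp_\lambda$ for all belief functions and protocols with margin $w$.
\end{theorem}

\begin{proof}
Sufficiency is Lemma~\ref{lem:total}. Suppose the rule never dilates at $w$. Extend each $q^j$ by zeros to $\cS$, and regard $G_j$ as a function on $[0,1]^{\cS}$ that reads only the coordinates in $\cS_j$.

\emph{i) A family of tests.} Let $x\in[0,1/2]^{\cS}$. Take $\Omega=[n]\times\{a,b\}$, with cells $\{j\}\times\{a,b\}$, and $A=[n]\times\{a\}$. Let $R=T\times K$, where given $T=S$ the set $K$ equals $\{a\}$, $\{b\}$ or $\{a,b\}$ with probabilities $x_S$, $x_S$ and $1-2x_S$. Both $A$ and $A^c$ have prior lower probability $w\cdot x$ and posterior lower probabilities $G_j(x)$. Hence
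\begin{equation}\label{eq:test}
\max_jG_j(x)\ge w\cdot x\qquad\text{for all }x\in[0,1/2]^{\cS}.
\end{equation}

\emph{ii) The mechanism.} We claim that $w$ is a convex combination of the $q^j$. Otherwise there is a vector $h$ with $q^j\cdot h<w\cdot h$ for all $j$. For small $\epsilon>0$ the point $x=\frac14\one+\epsilon h$ then has $G_j(x)\le q^j\cdot x<w\cdot x$ for all $j$, contradicting \eqref{eq:test}.

So $w=\sum_j\mu_jq^j$. Only $q^j$ can be nonzero at the coordinate $\{j\}$, and so $\mu_jq^j_{\{j\}}=w_{\{j\}}>0$. The numbers $\lambda_j(S)=\mu_jq^j_S/w_S$ form a reporting mechanism, for which \eqref{eq:mech} equals $q^i\cdot x^i(A)$. It remains to prove that $G_i(x)=q^i\cdot x$ for every $i$ and $x$.

\emph{iii) Equality near one point.} Fix $i$ and put $\delta=\frac1{12}\min_jq^j_{\{j\}}$. Suppose the coordinates of $x$ in $\cS_i$ are given and lie within $\delta$ of $1/4$. Let $0<\eta\le\delta$. Set the remaining non-singleton coordinates to $1/4$. For each $j\ne i$, choose $x_{\{j\}}$ so that
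\[
q^j\cdot x=q^i\cdot x-\eta.
\]
These choices do not interfere with one another, and $|x_{\{j\}}-1/4|\le3\delta/q^j_{\{j\}}\le1/4$. Thus \eqref{eq:test} applies. For $j\ne i$ we have, since $\mu_i>0$,
\[
w\cdot x=q^i\cdot x-(1-\mu_i)\eta>q^j\cdot x\ge G_j(x).
\]
So \eqref{eq:test} forces $G_i(x)\ge w\cdot x\ge q^i\cdot x-\eta$. Letting $\eta\to0$ and using Lemma~\ref{lem:major}, we get $G_i(x)=q^i\cdot x$ whenever all coordinates in $\cS_i$ are within $\delta$ of $1/4$.

\emph{iv) Equality everywhere.} Take a grid model for cell $i$ whose size $M\ge1/\delta$ is a multiple of 4, and let $Q$ be any member of its posterior core. An event $E\subseteq B_i$ with $M/4$ points in each row is one of four such events that partition $B_i$. Each has $Q$-mass at least $1/4$ by (iii), so $Q(E)=1/4$.

Given a point $\omega$ in row $S$, choose such an $E$ that omits $\omega$. By (iii), $Q(E\cup\{\omega\})\ge1/4+q^i_S/M$, and hence $Q(\omega)\ge q^i_S/M$. These lower bounds sum to one, so they are equalities. The posterior core is therefore a single probability, and $G_i(x)=q^i\cdot x$ at all grid points other than $0$ and $\one$. Varying $M$ gives all rational points of the closed cube other than these two. Monotonicity and $0\le G_i\le1$ give the rest.
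\end{proof}

The proof, including the two lemmas, uses the rule only on models with margin $w$. We shall need this observation in Section~\ref{sub:two}.

\begin{example}{2 cont.}[\textit{Three prisoners}]
The two answers of the guard have margin $w_{\{1\}}=w_{\{2\}}=w_{\{1,2\}}=1/3$. A mechanism is a single number $\delta=\lambda_1(\{1,2\})$. Any rule that never dilates at this margin must give the first prisoner the precise posterior chances $\delta/(1+\delta)$ and $(1-\delta)/(2-\delta)$, for one and the same $\delta$. However the rule is presented, it has made the Bayesian's assumption about the guard.
\end{example}

\begin{corollary}\label{cor:escape}
The following hold for rules on belief functions.
\begin{enumerate}
\item[(a)] A rule that incurs sure loss for some model also dilates for some model with the same margin.
\item[(b)] At every margin that is not a precise probability, every rule dilates for some model or contracts for some model.
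\item[(c)] Every protocol-free rule dilates for some model and some protocol with three cells.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from the theorem and Lemma~\ref{lem:total}.

For (b) we may assume the rule is $\lp_\lambda$ at this margin. Let $K_1,\dots,K_n$ be independent fair coins with faces $a,b$, independent of $T$, and put $R=\{(j,K_j):j\in T\}$. The event $[n]\times\{a\}$ and its complement have posterior lower probability $1/2$ in every cell. Their prior lower probability is $\sum_Sw_S2^{-|S|}<1/2$.

For (c), consider two margins on three cells. Both give mass $1/4$ to each singleton. The remaining $1/4$ goes to $S=\{1,2,3\}$ in the first and to $S=\{1,2\}$ in the second. Suppose the rule is a mechanism rule at both. For $i\in S$ take $B_i=\{a,b\}$, with $R\cap B_i=\{b\}$ when $T=\{i\}$ and $R\cap B_i=\{a\}$ when $T=S$. The posterior probability of $a$ is $\lambda_i(S)/(1+\lambda_i(S))$. Once $B_i^c$ is collapsed to a point, all five of these models coincide. A protocol-free rule therefore has a common value $\lambda_i(S)=\lambda$ in the five cases, and $3\lambda=1=2\lambda$, a contradiction.
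\end{proof}

\subsection{On capacities of order 2, only random orders avoid dilation}\label{sub:two}

Call a margin $v$ \emph{strict} if $\partial_iv(C\cup\{j\})>\partial_iv(C)$ for all distinct $i,j\notin C$. Strict margins form an open dense subset of the margins of order 2. Call a rule \emph{continuous} if, for each fixed partition, its posterior is a continuous function of the prior capacity.

\begin{theorem}[\textit{No dilation means a random order}]\label{thm:two}
Consider a rule on $\cC_2$ whose posteriors are of order 2.
\begin{enumerate}
\item[(a)] It never dilates at a strict margin $v$ if and only if there is a $\rho$ with $\lps=\lp_\rho$ for all models and protocols with margin $v$.
\item[(b)] If it is continuous, then it never dilates if and only if it is a random-order rule at every margin.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency is again Lemma~\ref{lem:total}. Suppose that $v$ is strict and that the rule never dilates at $v$.

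Call a set function \emph{admissible} if it is nonnegative, supermodular and zero at $\emptyset$. Equivalently, it vanishes at $\emptyset$ and its singleton values and second differences are nonnegative. For $v$ all these numbers are positive, so small perturbations of $v$ that vanish at $\emptyset$ are admissible. If $h$ is admissible on $[n]$ and $D_1,\dots,D_n$ are nonempty events, then
\begin{equation}\label{eq:lift}
E\mapsto h(\{j:D_j\subseteq E\})
\end{equation}
is admissible. Indeed $h$ is monotone, and the inner map is monotone and preserves intersections.

Let $\Omega_0=[n]\times\{a,b\}$ with the usual cells, and $A_0=[n]\times\{a\}$. Write $h^a$, $h^b$ and $h^{ab}$ for \eqref{eq:lift} with $D_j$ equal to $\{(j,a)\}$, $\{(j,b)\}$ and the whole $j$th cell. For a capacity $\kappa$ of order 2 on $\Omega_0$ with margin $v$, let $F_i(\kappa)$ be the posterior lower probability of $A_0$ in cell $i$.

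\emph{i) A fair coin stays fair.} The function $v_0(C)=v(C)-\sum_{j\in C}v(\{j\})$ is admissible, and $v_0([n])>0$. Define a belief function margin by $w_{\{j\}}=v(\{j\})$ and $w_{[n]}=v_0([n])$. To each belief function $\lp$ with margin $w$ associate
\[
\lp^\sharp(E)=\Pr(R\subseteq E,\ |T|=1)+\E\big[v_0(\{j:R\cap B_j\subseteq E\})\,\big|\,T=[n]\big].
\]
By \eqref{eq:lift}, $\lp^\sharp$ is of order 2. It has margin $v$, it satisfies $\lp^\sharp\ge\lp$, and its construction commutes with the maps $f$ of Definition~\ref{def:rule}. Assigning to $\lp$ the posteriors of $\lp^\sharp$ thus defines a rule at the margin $w$. A dilation of $\lp$ by this rule would be a dilation of $\lp^\sharp$ by the original one. By Theorem~\ref{thm:belief}, the new rule is a mechanism rule.

Now take $R=T\times\{K\}$ for an independent fair coin $K$. Then $\lp^\sharp=(v^a+v^b)/2$, and \eqref{eq:mech} shows that under this prior both $A_0$ and $A_0^c$ have posterior lower probability $1/2$ in every cell.

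\emph{ii) Each $F_i$ is affine.} Given $\kappa$ and $\kappa'$, put $\kappa/2$ on the first layer $H_1$ of $\Omega_0\times\{1,2\}$ and $\kappa'/2$ on the second layer $H_2$, and add them. Each cell consists of its two copies. Let $\nu$ be the posterior in cell $i$. Retaining only the cell and the layer gives the prior of (i), so $\nu(H_1)=\nu(H_2)=1/2$. Since $\nu$ is of order 2,
\[
\nu(E)+\tfrac12\le\nu(E\cap H_1)+\nu(E\cup H_1),\qquad \nu(E\cup H_1)+\tfrac12\le1+\nu(E\cap H_2).
\]
Adding these and using superadditivity gives $\nu(E)=\nu(E\cap H_1)+\nu(E\cap H_2)$. For $E=A_0\times\{1,2\}$, invariance turns this into
\[
F_i\Big(\frac{\kappa+\kappa'}2\Big)=F_i\Big(\frac{\kappa+v^b}2\Big)+F_i\Big(\frac{\kappa'+v^b}2\Big).
\]
Setting $\kappa'=\kappa$ gives $F_i((\kappa+v^b)/2)=F_i(\kappa)/2$. Hence $F_i(v^b)=0$ and $F_i$ preserves midpoints. Being bounded, it is affine.

The reduced model for an event $A$ is determined by $d=d^i_A$ and $g=\partial_iv-d^i_A-d^i_{A^c}$. For $A=A_0$ these are affine in $\kappa$ and vanish at $v^b$. Every reduced model with margin $v$ comes from some $\kappa$, by adding null points. So there are linear functionals $L_i$ and $N_i$ with
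\[
\lps(A\mid B_i)=L_i(d)+N_i(g)
\]
for every model with margin $v$ and every $A$ splitting $B_i$. By (i), $L_i(\partial_iv)=1$.

\emph{iii) The functional $N_i$ vanishes.} Fix $S\subseteq[n]\setminus\{i\}$, let $\chi(C)=\one\{C\supseteq S\cup\{i\}\}$, and choose $\epsilon>0$ with $v-\epsilon\chi$ admissible. Let $B_i=\{b,c_1,\dots,c_M\}$ with $M\ge2$, and let the other cells be points. Take as prior $v-\epsilon\chi$, with $b$ in the role of $i$, plus a focal mass $\epsilon$ on $S\cup\{c_1,\dots,c_M\}$. Its margin is $v$.

Each event $\{c_m\}$ has $d=0$ and $g=\epsilon g_S$, where $g_S(C)=\one\{C\supseteq S\}$. These $M$ events are disjoint, so $0\le M\epsilon N_i(g_S)\le1$ for every $M$. Thus $N_i(g_S)=0$. The functions $g_S$ form a basis, and therefore
\begin{equation}\label{eq:linear}
\lps(A\mid B_i)=L_i(d^i_A).
\end{equation}
This also holds when $A$ does not split $B_i$, since then $d^i_A$ is $0$ or $\partial_iv$.

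\emph{iv) The functional $L_i$ is positive.} Let $e_C$ be the function equal to $1$ at the set $C$ and $0$ at all other sets. Consider the set function on $n+1$ points with margin $v$ and $d^i_A=d^i_{A^c}=\frac12\partial_iv-\epsilon e_C$. Its second differences in the pair $a,b$ are given by $2\epsilon e_C\ge0$. Its singleton values and its other second differences are positive at $\epsilon=0$, because $v$ is strict. It is therefore of order 2 for small $\epsilon>0$. Superadditivity of its posterior gives $1-2\epsilon L_i(e_C)\le1$, so $L_i(e_C)\ge0$.

\emph{v) The cells fit together.} Let $h$ be any set function on $[n]$ with $h(\emptyset)=0$, and put $\gamma=v/4+\epsilon h$. For small $\epsilon>0$, the function $\kappa=\gamma^a+\gamma^b+(v-2\gamma)^{ab}$ is of order 2 and has margin $v$. Both $A_0$ and $A_0^c$ have prior lower probability $\gamma([n])$ and posterior lower probabilities $L_i(\partial_i\gamma)$. As there is no dilation,
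\[
\max_iL_i(\partial_ih)\ge h([n])\qquad\text{for all such }h.
\]
By separation, the functional $h\mapsto h([n])$ is a convex combination of the functionals $h\mapsto L_i(\partial_ih)$, say with weights $\mu_i$. Putting $p_i(C)=\mu_iL_i(e_C)\ge0$, we get
\[
\sum_i\sum_{C\not\ni i}p_i(C)\,\{h(C\cup\{i\})-h(C)\}=h([n]).
\]
The choice $h(C)=\one\{i\in C\}$ gives $\sum_Cp_i(C)=1$, so $\mu_i>0$.

We finish with the argument of \citet{We} for random-order values. Place the weight $p_i(C)$ on the edge from $C$ to $C\cup\{i\}$. Comparing coefficients of $h(C)$ shows that these weights form a unit flow from $\emptyset$ to $[n]$. A unit flow in an acyclic graph is a mixture of paths, and here the paths are orderings. So there is a $\rho$ with $\Pr(C_i=C)=p_i(C)$. Then $\mu_iL_i(d)=\E\,d(C_i)$ for every $d$, and \eqref{eq:linear} is \eqref{eq:order}. This proves (a).

\emph{vi) Other margins.} For (b), let $v$ be arbitrary and put $v_1(C)=(|C|/n)^2$. For each $\lp$ with margin $v$, the capacity $(1-\epsilon)\lp(E)+\epsilon v_1(\{j:B_j\subseteq E\})$ has the strict margin $(1-\epsilon)v+\epsilon v_1$. Part (a) supplies a distribution $\rho_\epsilon$ that does not depend on $\lp$. Let $\rho$ be a limit point as $\epsilon\to0$. Continuity gives $\lps=\lp_\rho$ at $v$.
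\end{proof}

Passing from belief functions to order 2 really does remove options. Suppose three cells have positive mass on each singleton and each pair, so that the margin is strict. The mechanism that reports $1$ from $\{1,2\}$, $2$ from $\{2,3\}$ and $3$ from $\{1,3\}$ never dilates a belief function. No ordering agrees with all three choices, so every extension of this rule that preserves $\cC_2$ dilates.

\subsection{On arbitrary sets of probabilities, no rule avoids dilation}\label{sub:all}

\begin{theorem}\label{thm:all}
In Example~1, every rule on $\Call$ gives $A$ the posterior interval $[0,1]$, both after $B$ and after $B^c$.
\end{theorem}

\begin{proof}
Collapsing the unobserved cell to a point $o$ gives the model $\{(t,\frac12-t,\frac12):0\le t\le\frac12\}$ on $\{a,b,o\}$. This is the core of the belief function with mass $1/2$ on each of $\{a,b\}$ and $\{o\}$. Both $\{a\}$ and $\{b\}$ have profile $0$, so both have posterior lower probability $0$ by Lemma~\ref{lem:major}.
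\end{proof}

\section{The price of avoiding sure loss}\label{sec:loss}

We now turn to protocol-free rules, the kind that Gong and Meng studied. They cannot avoid dilation, but they can avoid sure loss, and we ask how informative they can be while doing so. Throughout, $(B,B^c)$ is a protocol, and
\[
\ell=\lp(B),\qquad u=\up(B),\qquad s=u-\ell.
\]

\begin{definition}[\textit{Conditionality}]
A protocol-free rule \emph{obeys conditionality} if its posterior given $B$ is unchanged when $\Pi$ is replaced by $\{\epsilon P+(1-\epsilon)\delta_*:P\in\Pi\}$, where $0<\epsilon<1$ and $\delta_*$ is the point mass at a new state outside $B$.
\end{definition}

In words, it does not matter that a coin of known bias decided whether the experiment would be run, as in the example of \citet{Cox}. All three standard rules obey conditionality.

\subsection{The Harmonic rule cannot induce sure loss}

\begin{definition}[\textit{Harmonic rule}]
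On $\cC_2$, the \emph{Harmonic rule} is the harmonic mean of $\lpb$ and $\lpg$:
\[
\lph(A\mid B)=\frac{2\lp(A\cap B)}{\lp(B)+\lp(A\cap B)+\up(A^c\cap B)}.
\]
\end{definition}

Substitution shows that this is the generalized Bayes posterior of
\[
E\mapsto\tfrac12\lp(E)+\tfrac12\{\lp(E\cap B)+\lp(E\cup B)-\lp(B)\},
\]
which is a capacity of order 2. So $\lph$ is coherent. It is clearly invariant and protocol-free, and it obeys conditionality. For a belief function, write $(x,y)$ for the profile of $A$ in the first cell of $(B,B^c)$, with $x$ referring to $T=\{1\}$ and $y$ to $T=\{1,2\}$; if $s=0$, take $y=0$. Then
\begin{equation}\label{eq:xy}
\lph(A\mid B)=\frac{\ell x}{\ell+s(1-y)/2},\qquad \lpb(A\mid B)=\frac{\ell x}{\ell+s(1-y)}.
\end{equation}

\begin{lemma}\label{lem:harm}
On $\cC_3$, the Harmonic lower probability never exceeds that of the Shapley rule, whatever the protocol. Hence the Harmonic rule never incurs sure loss on $\cC_3$.
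\end{lemma}

\begin{proof}
Fix $i$, let $I=[n]\setminus\{i\}$, and put $r(C)=\partial_iv(C)-d^i_A(C)\ge0$. The inequality of order 3 for the events $B_C\cup B_i$, $B_{I\setminus C}\cup B_i$ and $B_I\cup(A\cap B_i)$ says that
\[
r(C)+r(I\setminus C)\le r(\emptyset)+r(I).
\]
Under a uniform ordering, $C_i$ and $I\setminus C_i$ have the same distribution. Hence
\[
\beta:=\E\,r(C_i)\le\beta_0:=\tfrac12\{\lp(B_i)-\lp(A\cap B_i)+\up(A^c\cap B_i)\}.
\]
By superadditivity, $\alpha:=\E\,d^i_A(C_i)\ge\alpha_0:=\lp(A\cap B_i)$. The Shapley rule gives $\alpha/(\alpha+\beta)\ge\alpha_0/(\alpha_0+\beta_0)=\lph(A\mid B_i)$. Now apply \eqref{eq:total}.
\end{proof}

\subsection{Any sharper rule can}

\begin{theorem}[\textit{The boundary of sure loss}]\label{thm:loss}
Let $\star=\mathfrak H$ if $\cC=\cC_k$ with $3\le k\le\infty$, and $\star=\mathfrak B$ if $\cC=\Call$.
\begin{enumerate}
\item[(a)] A protocol-free rule on $\cC$ that never incurs sure loss satisfies, for every model in $\cC$,
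\begin{equation}\label{eq:bound}
\lps(A\mid B)\le\lp_\star(A\mid B)+2\up(B).
\end{equation}
\item[(b)] A protocol-free rule on $\cC$ that obeys conditionality never incurs sure loss if and only if $\lps\le\lp_\star$ for every model in $\cC$.
\item[(c)] A protocol-free rule on $\cC_2$ that never incurs sure loss satisfies \eqref{eq:bound} with $\star=\mathfrak B$ for every prior of order 3.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a) and (c) we may assume that $A$ splits $B$ and that $u<1/2$. The number $F=\lps(A\mid B)$ depends only on the \emph{local model} $\Pi_0$ on $\{a,b,o\}$, obtained by collapsing $A\cap B$, $A^c\cap B$ and $B^c$. Put $p=\lp_\star(A\mid B)$.

We build a model with several cells $\{a_j,b_j\}$ and one further cell $\{o\}$. Let $A'$ consist of $o$ and all the $a_j$. We arrange that $A'$ has posterior lower probability $F$ in each cell $\{a_j,b_j\}$. In the last cell it has posterior probability $1$. We also arrange that
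\begin{equation}\label{eq:goal}
\lp(A'^c)\ge mt(1-p)\qquad\text{and}\qquad 0\le1-mt\le2u
\end{equation}
for some numbers $m$ and $t$. The absence of sure loss then gives
\[
F\le\up(A')\le p+(1-mt)(1-p)\le p+2u.
\]

\emph{i) Order $k\ge3$.} A capacity of order 3 on three points is a belief function. By Lemma~\ref{lem:profile}, $F$ therefore depends only on the numbers $\ell,s,x,y$ of $\Pi_0$. Put $t=\ell+s(1-y)/2$, and let $m$ be the largest even integer with $mt+sy<1$. Since $2t+sy=\ell+u\le2u<1$, we have $m\ge2$ and $1-mt\le2u$.

Use $m$ cells $\{a_j,b_j\}$. Put mass $\ell x$ on each $\{a_j\}$, mass $\ell(1-x)$ on each $\{b_j\}$, and mass $sy$ on the set of all the $a_j$. Put mass $s(1-y)$ on each of the $m/2$ pairs $\{b_{2j-1},b_{2j}\}$, and the positive remainder on $\{o\}$. Each of the $m$ cells has the numbers $\ell,s,x,y$. By \eqref{eq:xy}, $\lp(A'^c)=m(t-\ell x)=mt(1-p)$.

\emph{ii) All models.} Choose $P^*\in\Pi_0$ with $P^*(a\mid\{a,b\})=p$, and put $t=P^*(\{a,b\})$. Let $m$ be the largest integer with $mt+u<1$. Then $m\ge1$ and $1-mt\le t+u\le2u$.

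Use $m+1$ cells $\{a_j,b_j\}$. For each $j$ and each $Q\in\Pi_0$, form the probability that gives $(a_j,b_j)$ the masses $(Q(a),Q(b))$, gives every other such pair the masses $(P^*(a),P^*(b))$, and gives the remainder to $o$. The model is the convex hull of these probabilities. Each cell $\{a_j,b_j\}$ has local model $\Pi_0$, the cell $\{o\}$ has positive lower probability, and $\lp(A'^c)\ge mP^*(b)=mt(1-p)$. This completes (a).

\emph{iii) Order 2.} In (c), $\Pi_0$ is again a belief function. Put $t=\ell+s(1-y)$, choose $m$ as in (ii), and use $m+1$ cells $\{a_j,b_j\}$. Follow the construction in (i), but replace the masses on pairs by the supermodular function
\[
E\mapsto s(1-y)\max\{|E\cap\{b_1,\dots,b_{m+1}\}|-1,\,0\}.
\]
The total weight used is $mt+\ell+sy<1$, and the remainder goes to $\{o\}$. In the local model of each cell $\{a_j,b_j\}$, the new term contributes mass $s(1-y)$ to $\{b,o\}$ and mass $(m-1)s(1-y)$ to $\{o\}$. So that local model is a belief function with the numbers $\ell,s,x,y$. Finally $\lp(A'^c)\ge m(t-\ell x)=mt(1-p)$ by \eqref{eq:xy}, which gives \eqref{eq:goal}.

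\emph{iv) Conditionality.} The coin in the definition of conditionality changes neither $\lps$ nor $\lp_\star$, keeps the model in $\cC$, and multiplies $\up(B)$ by $\epsilon$. Letting $\epsilon\to0$ in \eqref{eq:bound} proves necessity in (b). Conversely, if $\lps\le\lp_\star$, a sure loss under $\bullet$ is one under $\star$. The Harmonic rule has none by Lemma~\ref{lem:harm}. The generalized Bayes rule has none because $\min_i\lpb(A\mid B_i)\le P(A)$ for every $P\in\Pi$.
\end{proof}

Without conditionality, an error term of order $\up(B)$ is needed. On belief functions consider the protocol-free rule
\[
\frac{\ell(x+sy)}{\ell(1+sy)+s(1-y)}.
\]
It is the generalized Bayes posterior obtained after replacing each focal set that meets both $B$ and $B^c$, with probability $\ell$, by its intersection with $B$. It lies below the mechanism rule with $\lambda_i(S)=w_{\{i\}}/\sum_{j\in S}w_{\{j\}}$, because $\lp(B_i)\le\lambda_i(S)\le1$. So it avoids sure loss. At $x=0$ and $y=1$ it equals $s/(1+s)$ while $\lph=0$, and $s$ can be arbitrarily close to $\up(B)$.

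\subsection{Learning from ignorance requires the protocol}\label{sub:learn}

If $\lp(A)=0$, then $\lp_\star(A\mid B)=0$. Theorem~\ref{thm:loss} thus extends Gong and Meng's observation about three rules to all protocol-free rules.

\begin{corollary}\label{cor:vac}
Let a protocol-free rule on $\Call$, or on $\cC_k$ with $k\ge3$, never incur sure loss. If $A$ has prior interval $[0,1]$, then
\[
\lps(A\mid B)\le2\up(B),\qquad \ups(A\mid B)\ge1-2\up(B).
\]
If the rule obeys conditionality, the posterior interval is $[0,1]$.
\end{corollary}

\begin{example}{3 cont.}[\textit{Learning without a prior}]
Let $f_\theta$, $\theta\in\Theta$, be at least two distinct strictly positive distributions on a finite alphabet. Following the random set construction of \citet{De}, draw a sample $X^\theta$ of size $N$ from each $f_\theta$, independently, and put $R=\{(\theta,X^\theta):\theta\in\Theta\}$. The prior on $\theta$ is vacuous. The cell $B_\xi$ of a sample $\xi$ with likelihoods $f_\theta^N(\xi)$ has
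\[
\lp(B_\xi)=\prod_\theta f_\theta^N(\xi)>0,\qquad \max_\theta f_\theta^N(\xi)\le\up(B_\xi)\le\sum_\theta f_\theta^N(\xi).
\]
The last sum tends to zero exponentially fast, uniformly in $\xi$. By Corollary~\ref{cor:vac}, under every protocol-free rule that avoids sure loss, the posterior interval of each $\theta$ tends to $[0,1]$.

The Shapley rule reports a uniformly chosen member of $T$, and $|T|\le|\Theta|$. So $\Pr(J=\xi)\ge\up(B_\xi)/|\Theta|$, and its posterior upper probability of $\theta$ is
\[
\frac{\Pr(X^\theta=\xi,\ J=\xi)}{\Pr(J=\xi)}\le|\Theta|\,\frac{f_\theta^N(\xi)}{\max_{\theta'}f_{\theta'}^N(\xi)}.
\]
By the strong law of large numbers, this tends to zero almost surely for every false $\theta$. The Shapley rule therefore learns the truth from a vacuous prior, while never dilating and never incurring sure loss.
\end{example}

\section{What is left to judgment?}\label{sec:end}

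\subsection{A rule or a mechanism?}

One attraction of imprecise probability is that it lets us leave unspecified what we do not know, such as the habits of the guard. Theorem~\ref{thm:belief} says how much of this freedom survives a ban on dilation. We may stay imprecise about what happens within each possible observation, but we must become precise about how the observation is selected. The data need not support that assumption, and contraction is its visible trace (Corollary~\ref{cor:escape}). Anyone unwilling to make it must accept dilation.

The conflict between avoiding sure loss and learning from ignorance has a different source. It affects rules that see only the observed event, and Example~3 shows that it disappears once the rule is told the protocol.

\subsection{Where the results stop}

We have worked with finite spaces and cells of positive lower probability. The necessary conditions apply to any rule with a larger domain, by restriction, but they do not describe its behavior on the rest of that domain. Two questions about order 2 also remain open. Theorem~\ref{thm:two} does not classify discontinuous rules at margins that are not strict, or rules whose posteriors leave the class. Theorem~\ref{thm:loss} does not locate the boundary of sure loss on $\cC_2$ at priors that fail to be of order 3.

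\begin{thebibliography}{99}

\bibitem[Caprio and Seidenfeld(2023)]{CS}
Caprio, M. and Seidenfeld, T. (2023). Constriction for sets of probabilities. arXiv:2301.05655.

\bibitem[Cox(1958)]{Cox}
Cox, D. R. (1958). Some problems connected with statistical inference. \emph{Annals of Mathematical Statistics} 29, 357--372.

\bibitem[Dempster(1967)]{De}
Dempster, A. P. (1967). Upper and lower probabilities induced by a multivalued mapping. \emph{Annals of Mathematical Statistics} 38, 325--339.

\bibitem[Gong and Meng(2017)]{GM}
Gong, R. and Meng, X.-L. (2017). Judicious judgment meets unsettling updating: dilation, sure loss, and Simpson's paradox. arXiv:1712.08946. Published in \emph{Statistical Science} 36 (2021).

\bibitem[Grove and Halpern(1998)]{GH}
Grove, A. J. and Halpern, J. Y. (1998). Updating sets of probabilities. In \emph{Proceedings of the Fourteenth Conference on Uncertainty in Artificial Intelligence}. arXiv:0906.4332.

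\bibitem[Gul and Pesendorfer(2018)]{GP}
Gul, F. and Pesendorfer, W. (2018). Evaluating ambiguous random variables and updating by proxy. Working paper, Princeton University.

\bibitem[Martin(2022)]{Ma}
Martin, R. (2022). Valid and efficient imprecise-probabilistic inference with partial priors, I. First results. arXiv:2203.06703.

\bibitem[Owen(1977)]{Ow}
Owen, G. (1977). Values of games with a priori unions. In \emph{Mathematical Economics and Game Theory} (R. Henn and O. Moeschlin, eds.), 76--88. Springer.

\bibitem[Seidenfeld and Wasserman(1993)]{SW}
Seidenfeld, T. and Wasserman, L. (1993). Dilation for sets of probabilities. \emph{Annals of Statistics} 21, 1139--1154.

\bibitem[Shafer(1985)]{Sh85}
Shafer, G. (1985). Conditional probability. \emph{International Statistical Review} 53, 261--277.

\bibitem[Shapley(1971)]{Shap}
Shapley, L. S. (1971). Cores of convex games. \emph{International Journal of Game Theory} 1, 11--26.

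\bibitem[Walley(1991)]{W}
Walley, P. (1991). \emph{Statistical Reasoning with Imprecise Probabilities}. Chapman and Hall.

\bibitem[Weber(1988)]{We}
Weber, R. J. (1988). Probabilistic values for games. In \emph{The Shapley Value} (A. E. Roth, ed.), 101--119. Cambridge University Press.

\end{thebibliography}

\end{document}
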